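# A critical power of common external input for removing spurious states in a low-noise associative memory model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one common external input, chosen without knowledge of the patterns or the initial state, can bring almost every state of an associative memory to its nearest pattern. We consider infinitely many neurons, a finite number $p\ge3$ of patterns, and independent Gaussian noise of standard deviation $\sigma$. The answer depends on how the mean square (power) of the input compares with $P_c=\sigma^2\log(2/\pi\sigma^2)$. For $\sigma\le0.1$, every input of larger power makes the state of zero overlap attracting, and every input of smaller power leaves the mixture of three patterns attracting. Every periodic input, of any power, leaves a trapping region that survives a sufficiently weak bias. These statements hold for autoassociative connections and for a three-way branch. Conversely, for autoassociative connections and $\sigma$ sufficiently small depending on $p$, we construct an aperiodic, unbounded input of power exactly $P_c$. It brings almost every state to its nearest pattern along one fixed sequence of readout times.

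**Keywords:** common external input, mixed state, associative memory, branching sequence, macroscopic dynamics

## 1. Introduction

An associative memory should recall one pattern rather than a blend of several. Hebbian networks fail to do so at low noise, where mixtures of an odd number of patterns are stable [1, 2]. Apart from raising the noise, known remedies change the synapses [3, 4], the neurons [5] or the architecture [6]. Time-dependent control has also been studied, with thresholds that follow the history of each neuron [7] and with inputs that carry pattern information [8].

A common external input is a weaker tool, since it is a single number sent to all neurons. Following Aoyagi and Aoki [9], Kawamura and Okada showed that it can move a network along a stored sequence [10]. Katahira, Kawamura, Okanoya and Okada extended this to branching sequences [11]. In their model the common input leads from a branching point to the mixture of three successors, and a weak bias input selects one of them. They demonstrated this at $\sigma=0.1$, with Gaussian input and with a periodic pulse train found by trial.

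This suggests that a common input can turn a small lead of one pattern into complete retrieval. In this paper we ask whether *one* input can do so however small the lead is, and thus free the network of its spurious states. We work with the $N\to\infty$ dynamics of [11] for $p\ge3$ patterns and obtain the following.

* Let $\sigma\le0.1$, with autoassociative connections or the three-way branch of [11]. An input whose power is below the value $P_c$ needed to erase weak overlaps cannot destabilize the three-pattern mixture, whatever its waveform. Inputs of power above $P_c$, and all periodic inputs, also fail on an open set (Theorem 1).
* Let the connections be autoassociative and $\sigma$ small depending on $p$. One input of finite duration decodes any given compact set of states whose overlaps have distinct nonzero moduli (Theorem 2).
* Under the latter assumptions, an input of power $P$ that decodes almost every state along a sequence of times exists if and only if $P=P_c$ (Theorem 3).

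The closest earlier works [10, 11] evaluate particular inputs numerically. We know of no earlier stability result for mixed states under arbitrary waveforms.

The model is defined in §2. We treat the inputs that must fail in §3, construct the successful input in §4, and conclude in §5.

## 2. Model

The neurons $x_i=\pm1$, $i\le N$, are updated synchronously by

$$x_i^{t+1}=\operatorname{sgn}\Big(\sum_jJ_{ij}x_j^t+\zeta_i^t+\eta_t+cB_i^t\Big),\qquad J_{ij}=\frac1N\sum_{\mu,\nu}\xi_i^\mu A_{\mu\nu}\xi_j^\nu-\frac pN\delta_{ij}.$$

The $\xi^\mu_i$ are independent uniform signs and the $\zeta_i^t$ are independent $\mathcal N(0,\sigma^2)$ variables. The common input is $\eta_t$, and $B_i^t=\pm1$ is the bias input. For $c=0$ and $N\to\infty$, the overlap vector $m_t\in X=[-1,1]^p$ obeys [11]

$$m_{t+1}=T_{\eta_t}(Am_t),\qquad T_\eta(m)=\langle\xi\,\phi(\xi\cdot m+\eta)\rangle,\qquad \phi(u)=\operatorname{erf}\frac{u}{\sqrt2\sigma},\tag{1}$$

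where $\xi$ is uniform on $\{\pm1\}^p$. All our statements concern (1). A bias changes each coordinate of its right side by at most $c\,\phi'(0)$. We take $c=0$ unless stated otherwise.

We consider two matrices. The *autoassociative* model has $A=I$. The *three-way branch* is sequence A of [11], relabelled so that pattern 4 leads to patterns 1, 2 and 3. It has $p=4$, $(Am)^\mu=m^\mu+\varepsilon m^4/3$ for $\mu\le3$, and $(Am)^4=m^4$, with $0\le\varepsilon\le1$.

Throughout, $0<\sigma\le0.1$, and $C$ denotes constants depending only on $p$ and $\sigma$. We write $|\cdot|$ for the Euclidean norm, $e_\mu$ for the unit vectors, $\mathbf 1_k=e_1+\dots+e_k$ and $S_k=\xi\cdot\mathbf 1_k$.

The retrieval states of the autoassociative model are $\pm m_*e_\mu$, where $m_*=\phi(m_*)>0.99$. A state is *generic* if the $|m^\mu|$ are distinct and nonzero. Its nearest retrieval state is then $\operatorname{sgn}(m^\mu)m_*e_\mu$, where $|m^\mu|$ is largest. An input *decodes* a state if the nearest retrieval state is a limit point of its orbit.

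### 2.1 Effect of common input

The map $T_\eta$ commutes with permutations and sign changes of the coordinates. Also $T_{-\eta}=T_\eta$, and $T_\eta\to0$ uniformly on bounded sets as $|\eta|\to\infty$.

Let $U$ be uniform on $[-1,1]$ and include it in the averages. Averaging first over $\xi^\mu$, or over $\xi^\mu$ and $\xi^\nu$, gives

$$\begin{aligned}T^\mu_\eta(m)&=m^\mu\Big\langle\phi'\Big(\eta+Um^\mu+\sum_{\rho\ne\mu}\xi^\rho m^\rho\Big)\Big\rangle,\\ T^\mu_\eta(m)-T^\nu_\eta(m)&=(m^\mu-m^\nu)\Big\langle\phi'\Big(\eta+U(m^\mu-m^\nu)+\sum_{\rho\ne\mu,\nu}\xi^\rho m^\rho\Big)\Big\rangle.\end{aligned}\tag{2}$$

We call these averages *multipliers*. They are positive, so $T_\eta$ preserves the signs and the ranking of the overlaps. This is a smooth form of the familiar fact that Banzhaf voting power is monotone in weight. Since $(\log\phi')'(u)=-u/\sigma^2$, every multiplier $\lambda(m)$ satisfies

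$$\lambda(0)=\phi'(\eta),\qquad|\log\lambda(m)-\log\lambda(\tilde m)|\le C(1+|\eta|)\,|m-\tilde m|\quad\text{on }[-2,2]^p.\tag{3}$$

Put

$$P_t=\frac1t\sum_{s<t}\eta_s^2,\qquad P_c=\sigma^2\log\frac2{\pi\sigma^2},\qquad\Lambda_t=\prod_{s<t}\phi'(\eta_s)=\exp\frac{t(P_c-P_t)}{2\sigma^2}.\tag{4}$$

Thus $\Lambda_t$ is the gain for infinitesimal overlaps. The *power* of the input is $\lim P_t$, when this exists.

## 3. Noncritical and periodic inputs

### 3.1 Theory

Consider the mixed state $r\mathbf 1_3$ with $r>0$. Put

$$x=r/\sigma,\qquad\theta=|\eta|/\sigma,\qquad q(u)=e^{-u^2/2}\cosh\theta u .$$

At this state the multipliers, divided by $\phi'(\eta)$, are

* $q(x)$ for differences among the first three overlaps,
* $\frac34q(x)+\frac14q(3x)$ for the other overlaps,
* $G=\frac12\int_0^1q(xy)\,dy+\frac14\int_1^3q(xy)\,dy$ for the first three overlaps.

Let $R$ be the larger of the first two quantities. Then $R/G$ bounds the factor by which an infinitesimal relative deviation from the mixture grows in one step. The image of $r\mathbf 1_3$ is $W\mathbf 1_3$, where, with $\Phi$ the standard normal distribution function,

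$$W=r\phi'(\eta)G=\sqrt{\tfrac2\pi}\,xe^{-\theta^2/2}G=\tfrac14\big[\Phi(x-\theta)+\Phi(3x-\theta)-\Phi(-x-\theta)-\Phi(-3x-\theta)\big].\tag{5}$$

The next lemma ties the stability of the mixture to the gain at the origin. The function $h$ plays the role of a storage function in the sense of [12].

**Lemma 1.** *Let $h(r)=r\exp(r^2/6\sigma^2)$. For $\sigma\le0.1$, all $r>0$ and all $\eta$,*

$$\frac RG\,\phi'(\eta)<\frac{h(W)}{h(r)}.\tag{6}$$

*Proof.* Since $1/6\sigma^2\ge50/3$, it suffices to prove the following inequality, which no longer contains $\sigma$:

$$E:=\log\frac R{G^2}+\frac{x^2}6\;<\;\frac{50}3W^2=\frac{100}{3\pi}x^2e^{-\theta^2}G^2.\tag{7}$$

Note that $100/3\pi>10.6$. The function $\log\cosh u$ is convex in $u$, concave in $u^2$, and at least $\sqrt{1+u^2}-1$. Hence $\log q(u)$ is concave in $u^2$, and $\kappa=\log\cosh\theta x$ satisfies

$$\theta^2x^2\le2\kappa+\kappa^2.\tag{8}$$

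*Case 1: $q(3x)\ge q(x)$.* Write $q(x)=e^a$ and $q(3x)=e^av^3$ with $v\ge1$, so that $R=e^a(3+v^3)/4$. Concavity and $q(0)=1$ give $a\ge0$. They also bound $q(xy)$ below by $e^{ay^2}$ on $[0,1]$, by $e^a$ on $[1,2]$, and by $e^av^{3(y^2-1)/8}$ on $[2,3]$. Jensen's inequality on these intervals gives

$$G\ge\tfrac12e^{a/3}+\tfrac14e^a(1+v^2)\ge\tfrac14e^{2a/3}(3+v^2)\ge1 .$$

Now $(3+v^2)^2-4(3+v^3)=(v-1)^4+4(v-1)\ge0$, so $R/G^2\le e^{-a/3}$. As $a=\kappa-x^2/2$, we get $E\le(x^2-\kappa)/3$. This proves (7) if $\kappa\ge x^2$.

Suppose $\kappa<x^2$. The assumption of this case reads $3+e^{4x^2}\le4e^{2\kappa}$, which forces $e^{2x^2}<3$. By (8), $\theta^2<2+x^2<3$. The right side of (7) therefore exceeds $10.6e^{-3}x^2>x^2/3\ge E$.

*Case 2: $q(3x)<q(x)$ and $x^2\le2/3$.* Here $R=q(x)$. We have $\log\cosh\theta xy\ge\kappa y^2$ for $y\le1$, and $\log\cosh\theta xy\ge\kappa y$ for $y\ge1$. Jensen's inequality gives $\log G\ge\frac76(\kappa-x^2)$. With $z=2\kappa/3x^2$ this yields $E\le2x^2(1-z)$, so we may assume $z<1$. By (8),

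$$\theta^2-2\log G\le3z+x^2\big(\tfrac94z^2-\tfrac72z+\tfrac73\big)\le\tfrac{14}9+\tfrac23z+\tfrac32z^2,$$

since the quadratic in parentheses is positive. The maximum of $(1-z)e^{2z/3+3z^2/2}$ on $[0,1]$ is attained at $z=(7+\sqrt{13})/18$ and is less than $1.03$. Thus $Ee^{\theta^2}/(x^2G^2)<2.06\,e^{14/9}<10$, which proves (7).

*Case 3: $q(3x)<q(x)$ and $x^2\ge2/3$.* Put $s=\theta-x$. Inequality (7) is equivalent to

$$L:=\frac{2x^2}\pi e^{-x^2/3-\theta^2}\cosh\theta x=\frac{x^2}\pi e^{-x^2/3-s(x+s)}(1+e^{-2\theta x})\;<\;W^2e^{50W^2/3}.$$

Let $M(s)=\max_{x>0}\frac{x^2}\pi e^{-x^2/3-s(x+s)}$, which is attained at $x=(\sqrt{9s^2+48}-3s)/4$. The following six regions cover this case.

| Region | Upper bound for $L$ | $W\ge$ | $W^2e^{50W^2/3}\ge$ |
|---|---|---|---|
| $s\le0,\ x^2\le2$ | $2M(0)<0.71$ | 0.34 | 0.79 |
| $s\le-0.5,\ x^2\ge2$ | $24/(e\pi)<2.82$ | 0.42 | 3.33 |
| $-0.5\le s\le0,\ x^2\ge2$ | $1.27M(-0.5)<0.92$ | 0.37 | 1.34 |
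| $0\le s\le0.3$ | $1.27M(0)<0.45$ | 0.31 | 0.47 |
| $0.3\le s\le0.6$ | $1.27M(0.3)<0.252$ | 0.275 | 0.266 |
| $s\ge0.6$ | $1.27M(0.6)<0.13$ | 0.24 | 0.15 |

To bound $L$, the first row uses $\cosh\theta x\le e^{\theta^2x^2/2}$ and the second uses $e^{-\theta^2}\cosh\theta x\le e^{x^2/4}$. In the other rows $s(x+s)$ increases with $s$, and $1+e^{-2\theta x}\le1+e^{-4/3}<1.27$.

By (5), $W$ decreases with $\theta$ at fixed $x$ and increases with $x$ at fixed $s$. In the first five rows, the bound on $W$ is therefore obtained by evaluating (5) at the largest $s$ and the smallest $x$.

In the last row, $q(3x)<q(x)$ gives $e^{2\theta x}<1+e^{4x^2}$, hence $\theta<2x+0.05$. Evaluating (5) at $\theta=2x+0.05$ gives

$$4W\ge1-[\Phi(x+0.05)-\Phi(x-0.05)]-0.007\ge0.96 .$$

In every row the last column exceeds the bound on $L$. ∎

### 3.2 Results

We measure the relative deviation from the mixture by

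$$r(m)=\frac{m^1+m^2+m^3}3,\qquad D(m)=\frac{\max\{|m^\mu-m^\nu|,\ |m^\rho|:\ \mu,\nu\le3<\rho\}}{r(m)}.$$

For $p=3$ only the differences appear. We set $D=\infty$ if $r(m)\le0$. The sets $\{|m|<1/4\}$ and $\{D<1/4\}$ lie at positive distance from all retrieval states.

**Theorem 1.** *Let $\sigma\le0.1$. Consider the autoassociative model with any $p\ge3$, or the three-way branch.*

*(a) If $\liminf P_t>P_c$, all orbits starting in some neighbourhood of $0$ converge to $0$ exponentially.*

*(b) If $\limsup P_t<P_c$, each state $r\mathbf 1_3$ with $0<r\le1$ has a neighbourhood whose orbits satisfy $D(m_t)<1/4$ for all $t$, and $D(m_t)\to0$ exponentially.*

*(c) If the input is periodic, there is a nonempty open set whose orbits stay forever in $\{|m|<1/4\}$ or forever in $\{D<1/4\}$. This remains true under any sufficiently weak, possibly time-dependent, bias and any sufficiently small change of $A$. The permitted sizes depend on the input.*

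*Proof.* (a) The matrix $A$ has nonnegative entries and $\|A^t\|\le1+t$. If $|m_s|\le b$ for all $s<t$, then (2)–(4), applied to each coordinate, give

$$|m_t|\le(1+t)\,|m_0|\exp\Big\{t\Big[\frac{P_c-P_t}{2\sigma^2}+Cb(1+P_t)\Big]\Big\}.$$

For small $b$, the bracket is eventually below a negative constant. For small $|m_0|$ the bound therefore holds for all $t$ by induction.

(b) Write $r_t=r(m_t)$ and $D_t=D(m_t)$, and suppose $D_t<1/4$. The matrix $A$ does not change the numerator of $D$. Moreover, every coordinate of $Am_t-r_t\mathbf 1_3$ has modulus at most $r_tD_t$. Put $\delta_t=C(1+|\eta_t|)D_t$. By (2) and (3),

$$|\log(r_{t+1}/W)|\le\delta_t,\qquad D_{t+1}\le(R/G)\,e^{\delta_t}D_t,\tag{9}$$

where $R,G,W$ are evaluated at $(r_t,\eta_t)$. On $(0,1]$, $\log h$ is a Lipschitz function of $\log r$. Lemma 1 thus gives

$$\frac{\Lambda_{t+1}D_{t+1}}{h(r_{t+1})}\le e^{C\delta_t}\,\frac{\Lambda_tD_t}{h(r_t)}.$$

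By assumption, $\Lambda_t$ grows exponentially and $\eta_t^2=O(t)$. Hence $\sum_t(1+|\eta_t|)/\Lambda_t<\infty$. For $r_0$ near $r$ and $D_0$ small, induction gives

$$D_t\le\frac{2h(1)}{h(r_0)}\,\frac{D_0}{\Lambda_t}<\frac14\qquad\text{for all }t.\tag{10}$$

(c) Let $\tau$ be the period. We find a compact set $V$ that some multiple of the period maps into its interior, and whose intermediate images lie in one of the two stated sets. Both properties survive uniformly small perturbations of (1), so this proves all of (c).

If $\Lambda_\tau<1$, a small ball around $0$ will do, by the estimate in (a). Suppose $\Lambda_\tau\ge1$. Let $g$ be the map that one period induces on the ray $\{r\mathbf 1_3\}$. It is increasing by (5). Since $G=1+\frac76(\theta^2-1)x^2+O(x^4)$,

$$g(r)=\Lambda_\tau r\Big[1+\frac{7r^2}{6\sigma^2}\sum_{t<\tau}(\theta_t^2-1)\Lambda_t^2+O(r^4)\Big],\qquad\theta_t=|\eta_t|/\sigma .$$

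By (4) and $\log y\le y-1$, we have $\theta_t^2-1\ge P_c/\sigma^2-\Lambda_{t+1}^2/\Lambda_t^2$. If $\Lambda_\tau=1$, the sum is therefore at least $(P_c/\sigma^2-1)\sum_{t<\tau}\Lambda_t^2>0$. So whenever $\Lambda_\tau\ge1$ there is a small $r_->0$ with $g(r_-)>r_-$.

Orbits on the ray that start in $[r_-,1]$ stay in a compact subset of $(0,1]$. There the ratio of the two sides of (6) is uniformly below 1. Multiplying (6) along these orbits, we find $n$ such that the product of $R/G$ over $n$ periods is less than $1/2$ on all of them. By (9) and continuity,

$$V=\{m\in X:\ r(m)\ge r_-,\ D(m)\le D_*\}$$

has the required properties when $D_*$ is small. ∎

Part (a) is an elementary linearization. The main point is (10): deviations from the mixture decay at least as fast as weak overlaps grow. Part (c) shows that a periodic input cannot make an arbitrarily weak bias effective from all initial states.

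**Corollary.** *In the setting of Theorem 1, let the $\eta_t$ be independent $\mathcal N(0,\delta^2)$ variables. If $\delta^2<P_c$, conclusion (b) holds almost surely. If $\delta^2>P_c$, then $m_t\to0$ almost surely from every initial state.*

*Proof.* Almost surely $P_t\to\delta^2$. In the second case the neighbourhood in (a) contains some fixed ball with positive probability, and one large input value maps all of $X$ into that ball. The conditional probability of $m_t\to0$, given any finite past, is thus bounded below. Lévy's zero-one law completes the proof. ∎

For $\sigma=0.1$ we have $\sqrt{P_c}\approx0.204$, whereas [11] uses $\delta=0.37$. The retrieval seen in its $N\to\infty$ theory without bias is therefore transient.

The noise bound cannot be raised to $0.16$. Take $x=3$, $\theta=7/4$ and $\sigma=W/3\approx0.158$. Then $W\mathbf 1_3$ is a fixed point for a constant input with $\phi'(\eta)\approx1.09$, so the power is below $P_c$. Differences among its overlaps have multiplier $\phi'(\eta)q(x)\approx1.16$, so (10) fails.

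## 4. Critical input

In this section $A=I$ and $p\ge3$ is fixed. The symbol $o(1)$ refers to $\sigma\to0$, and constants in $O_p(\cdot)$ depend only on $p$. By symmetry we work in the invariant set

$$\mathcal C=\{m\in X:\ m^1>\dots>m^p>0\}.$$

Its *gaps* are $d_i=m^i-m^{i+1}$ for $i\le p$, with $m^{p+1}=0$.

The construction starts with a strong pulse. This makes the overlaps nearly equal, but it also makes each gap much smaller than the next one. Constant inputs then remove the overlaps one at a time, weakest first.

### 4.1 Theory

We use the form $T_\eta(m)=\langle\xi\,\phi(\xi\cdot m-\eta)\rangle$ and call $\xi\cdot m-\eta$ the *field*. For $k\ge2$, let $H_k$ be the space of vectors supported on the first $k$ coordinates and having zero sum.

As in the usual stability analysis of mixtures [1], the Jacobian at $r\mathbf 1_k$ acts as a scalar on $H_k$, on $\mathbb R\mathbf 1_k$, and on the remaining coordinates. The three eigenvalues are

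$$\langle w\,\phi'(rS_k-\eta)\rangle,\qquad w=\frac{k^2-S_k^2}{k(k-1)},\quad\frac{S_k^2}k,\quad1 .\tag{11}$$

When $|S_k|\le1$, the first weight is strictly the largest. We say that *the central terms dominate* if every value of $\phi'(rS_k-\eta)$ with $|S_k|>1$ is $o(1)$ times the largest value with $|S_k|\le1$. The eigenvalue on $H_k$ is then strictly the largest for small $\sigma$.

Let $\rho_k=\langle|S_k|\rangle/k$. A *$k$-sink* of $T_\eta$ is a fixed point $(\rho_k+o(1))\mathbf 1_k$ whose eigenvalue on $H_k$ is less than 1 and greater than the others. A 1-sink is an attracting fixed point $(1+o(1))e_1$.

**Lemma 2.** *Let $Q$ be a $k$-sink with $k\ge2$. Uniformly on compact subsets of its basin in $\mathcal C$, both $u_t=m_t-Q$ and the angle between $u_t$ and $H_k$ tend to zero.*

*Proof.* Let $\lambda<1$ be the eigenvalue on $H_k$, and let $\lambda'<\lambda$ be the next largest. The sum $\sum_t|u_t|$ is uniformly bounded, and $|u_{t+1}|\le\lambda|u_t|(1+C|u_t|)$. Hence $|u_t|=O(\lambda^t)$. The multiplier of $d_1$ at $Q$ is $\lambda$, so by (3), $d_1(m_t)$ is at least a constant times $\lambda^t$. The component orthogonal to $H_k$ satisfies $|u^\perp_{t+1}|\le\lambda'|u_t^\perp|+O(\lambda^{2t})$, so $|u^\perp_t|/\lambda^t\to0$. ∎

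**Lemma 3.** *Define $\eta_*>0$ by $\phi'(\eta_*)=3/2$. For small $\sigma$, $T_{\eta_*}$ has a $p$-sink $Q_p$. There is $\epsilon_0>0$ such that every $m\in\mathcal C$ with $|m|\le\epsilon_0$ and $m^1-m^p\le\epsilon_0m^p$ converges to $Q_p$, with $\sum_t(m_t^1-m_t^p)\le C$.*

*Proof.* On the ray $\{r\mathbf 1_p\}$ the map is

$$g(r)=\tfrac1p\big\langle|S_p|\,f(r|S_p|)\big\rangle,\qquad f(u)=\tfrac12[\phi(u+\eta_*)+\phi(u-\eta_*)].$$

Here $f'(u)=\frac32q(u/\sigma)$ with $\theta=\eta_*/\sigma$. As $\sigma\to0$, we have $\theta\to\infty$ and $\eta_*\to0$.

Since $q(3\theta/2)\ge\frac12e^{3\theta^2/8}\ge1$, concavity gives $q\ge1$ on $[0,3\theta/2]$. Thus $f(u)\ge3u/2$ for $u\le3\eta_*/2$. For larger $u$ we have $f(u)\ge\phi(\eta_*/2)\ge3/4$. It follows that $g(r)\ge3r/2$ for $r\le1/(2p)$. For $r\ge1/(2p)$ we have $g=\rho_p+o(1)$ and $g'=o(1)$. So $g$ has a unique positive fixed point, which attracts $(0,1]$.

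At this point the central terms dominate. The largest eigenvalue is $o(1)$ for odd $p$. For even $p$ it is $\frac32\operatorname{Prob}[S_{p-2}=0]+o(1)\le\frac34+o(1)$. Hence the point is a $p$-sink.

Choose $b$ so that all multipliers exceed $5/4$ on the ball $|m|\le b$. Until the orbit leaves this ball, $\sum_t|m_t|\le5b$. By (3), the ratio $(m^1-m^p)/m^p$ meanwhile changes by at most a factor $C$. The exit point is therefore within $C\epsilon_0$ of a fixed compact segment of the ray. For small $\epsilon_0$, a fixed number of further steps brings it into a ball on which the map contracts to $Q_p$. Each of these three stages contributes at most $C$ to the sum. ∎

We next choose the input level that removes the $k$th overlap, for $2\le k\le p$. Put

$$j=k\bmod2,\qquad\pi_k=\operatorname{Prob}[S_k=j],\qquad v_k=\mathbf 1_k/k-e_k\in H_k .$$

For even $k$ we have $\pi_k=\rho_k$. For odd $k$ we have $\rho_k=\rho_{k-1}$ and $\pi_k=\frac k{k+1}\rho_k$. With $\operatorname{sgn}0=0$, conditioning on one coordinate gives $\langle\xi\operatorname{sgn}(S_k-j)\rangle=\pi_k\mathbf 1_k$. Hence $T_{jr}(r\mathbf 1_k)=(\pi_k+o(1))\mathbf 1_k$, uniformly for $r\ge\pi_k/2$.

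* For even $k$, take the level $a_k=0$. Any point $(\rho_k+o(1))\mathbf 1_k$ may serve as the *base point*.
* For odd $k$, the intermediate value theorem gives a level $a_k=\pi_k+o(1)$ such that $T_{a_k}$ fixes $a_k\mathbf 1_k$. This is the base point.

In both cases the orbit $r_t\mathbf 1_k$ of the base point under $T_{a_k}$ has $r_t=\pi_k+o(1)$. Along this orbit the field is exactly zero on $\{S_k=j\}$.

**Lemma 4.** *There is $\gamma=\gamma(p)>0$ such that, for small $\sigma$, $T_{a_k}$ has a $(k-1)$-sink $Q_{k-1}$ with the following property. Let $m$ differ from the base point by $u$, where $0<|u|\le\gamma\sigma$ and the angle between $u$ and $v_k$ is at most $\gamma$. Then the orbit of $m$ converges to $Q_{k-1}$, and $\sum_t|m_t^1-m_t^{k-1}|\le C$.*

*Proof.* *The sink.* Let $\chi=1$ if $S_{k-1}>0$, and $\chi=-1$ otherwise. Then $\langle\xi\chi\rangle=\rho_{k-1}\mathbf 1_{k-1}$. There is a ball $B$ about this point, of radius depending only on $p$, on which every field has sign $\chi$ and modulus bounded below independently of $\sigma$. On $B$ the map equals $\rho_{k-1}\mathbf 1_{k-1}+o(1)$ and has Jacobian $o(1)$. It thus contracts $B$ to a fixed point $Q_{k-1}$, which lies on the invariant ray. The central terms dominate there, because $0\le a_k\le\frac k{k+1}\rho_{k-1}+o(1)$. So $Q_{k-1}$ is a $(k-1)$-sink.

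*Linear growth.* Put $u_t=m_t-r_t\mathbf 1_k$. By (11), the largest eigenvalue $\lambda_t$ at $r_t\mathbf 1_k$ belongs to $H_k$ and is of order $1/\sigma$. Since $|\phi''|\le\sigma^{-2}$,

$$u_{t+1}=\lambda_t\big[M_tu_t+O_p(|u_t|^2/\sigma)\big],$$

where $M_t$ is symmetric, has norm 1 and fixes $v_k$. Such a matrix does not increase an acute angle with $v_k$.

Take $\gamma$ and $\sigma$ small. While this angle is below $\pi/4$ and $|u_t|\le\gamma\sigma$, each step at least doubles $|u_t|$ and increases the angle by $O_p(|u_t|/\sigma)$. These increases sum to $O_p(\gamma)$, however many steps are taken. At the first time $n$ with $|u_n|>\gamma\sigma$, we therefore have

$$u_n=s\,(v_k+O_p(\gamma)),\qquad s>\gamma\sigma,\qquad s=O_p(\gamma).$$

*Capture.* On $\{S_k=j\}$ we have $\xi\cdot v_k=j/k-\xi^k$. Put $\alpha=\phi(s(1+j/k))$ and $\beta=\phi(s(1-j/k))$. Since $j/k\le1/3$ and $\phi$ is concave on $[0,\infty)$, we have $\beta\le\alpha\le2\beta$. Also $\beta\ge\operatorname{erf}(\sqrt2\gamma/3)$, independently of $\sigma$.

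By concavity again, the output $\phi(\xi\cdot u_n)$ on $\{S_k=j\}$ is $\alpha+O_p(\gamma\beta)$ if $\xi^k=-1$, and $-\beta+O_p(\gamma\beta)$ if $\xi^k=1$. Off this set, the output is $\operatorname{sgn}(S_k-j)+o(1)$. With $\pi^\pm=\operatorname{Prob}[S_k=j,\ \xi^k=\pm1]$, we obtain

$$m_{n+1}=y\mathbf 1_{k-1}+ze_k+O_p(\gamma\beta)+o(1),$$

$$y=\pi_k+\frac{(1+j)\alpha\pi^-+(1-j)\beta\pi^+}{k-1}\ge\pi_k,\qquad z=\pi_k-\alpha\pi^--\beta\pi^+\in[0,(1-\beta)\pi_k].$$

For even $k$ we have $|S_{k-1}|\ge1$. For odd $k$, either $S_{k-1}\ge2$ or $S_{k-1}\le0$. In each case

$$\chi\cdot(yS_{k-1}+z\xi^k-j\pi_k)\ge\beta\pi_k .$$

Fix $\gamma$ small and then take $\sigma$ small. All fields at $m_{n+1}$ have sign $\chi$ and modulus at least $\beta\pi_k/2$, so $m_{n+2}\in B$.

Finally, $|m_t^1-m_t^{k-1}|$ is at most $2|u_t|$ before time $n$, and at most $2|m_t-Q_{k-1}|$ from time $n+2$ on. Both sums are geometric, which gives the stated bound. ∎

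### 4.2 Results

**Theorem 2.** *For every $p\ge3$ there is $\sigma_p\in(0,0.1]$ such that the following holds in the autoassociative model with $\sigma\le\sigma_p$. For every compact set $K$ of generic states, there is an input with finitely many nonzero terms under which every state of $K$ converges to its nearest retrieval state, uniformly on $K$.*

*The input is one pulse followed by at most $2p$ constant stretches. Their levels depend only on $p$ and $\sigma$.*

*Proof.* Choose $\sigma_p$ so that Lemmas 3 and 4 apply. By symmetry we may assume $K\subset\mathcal C$.

*The pulse.* By (2), an input $H>0$ multiplies $d_i$ by

$$\phi'(H)\big\langle e^{HY/\sigma^2-Y^2/2\sigma^2}\big\rangle,$$

where $Y$ is a symmetric variable with maximum $\sum_\mu m^\mu-2m^{i+1}$. For $0<\epsilon'\le1$, it lies within $\epsilon'$ of this maximum with probability at least $2^{-p}\epsilon'$. The new gaps thus satisfy

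$$\frac{\sigma^2}H\log\frac{d_i'}{d_{i+1}'}\longrightarrow-2d_{i+1}<0\qquad(H\to\infty,\ i<p),$$

uniformly on $K$. Given $\epsilon>0$, a large pulse therefore maps $K$ to states with $|m|\le\epsilon$ and $d_i\le\epsilon d_{i+1}$ for all $i<p$. We will take $\epsilon$ small depending only on $p$ and $\sigma$.

*The induction claim.* For $k=p,\dots,1$, we bring the image of $K$ into the basin of $Q_k$ for the current level, in such a way that

$$d_i\le C\epsilon\,d_{i+1}\qquad(i\le k-2)\tag{12}$$

for as long as this level is held. The constant depends neither on $\epsilon$, nor on $K$, nor on the durations.

The multipliers of $d_1,\dots,d_{k-1}$ coincide when $m^1=\dots=m^k$. By (3), one step at any of our levels therefore changes $\log(d_i/d_{i+1})$, $i\le k-2$, by at most $C(m^1-m^k)$. The claim for $k=p$ now follows from Lemma 3, using the level $\eta_*$.

*The induction step.* Assume the claim for some $k\ge2$, and hold the current level for a long time. By Lemma 2, the deviation from $Q_k$ becomes arbitrarily small and arbitrarily close in direction to $H_k$.

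For even $k$, $Q_k$ is already a base point. For odd $k$, the amplitude of $T_\eta(Q_k)$ varies continuously from $\rho_k+o(1)>a_k$ to $0$ as $\eta$ goes from $0$ to $\infty$. One step at a suitable level therefore sends $Q_k$ exactly to the base point. The Jacobian of this step is a positive scalar on $H_k$. So the deviation keeps both properties, and (12) holds with a larger constant.

The projection of the deviation on $H_k$ is a linear function of $d_1,\dots,d_{k-1}$. By (12) it differs from $d_{k-1}v_k$ by at most $C\epsilon d_{k-1}$. For small $\epsilon$ and a long enough hold, Lemma 4 thus applies to the whole image of $K$. We switch to the level $a_k$. The image lies in the basin of $Q_{k-1}$, and the bound on $\sum_t(m_t^1-m_t^{k-1})$ gives (12) for $k-1$.

The last level is $a_2=0$, and $Q_1=m_*e_1$. Convergence to a sink is uniform on compact subsets of its basin. ∎

**Theorem 3.** *Consider the autoassociative model with $p\ge3$ and $\sigma\le\sigma_p$, and let $P\in[0,\infty]$. An input of power $P$ that decodes Lebesgue almost every state exists if and only if*

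$$P=\sigma^2\log\frac2{\pi\sigma^2}.$$

*At this power, the input and times $t_1<t_2<\cdots$ can be chosen so that $m_{t_i}$ converges to the retrieval state nearest to $m_0$ for every generic $m_0$. No periodic input decodes almost every state.*

*Proof.* The necessity of $P=P_c$ and the last statement follow from Theorem 1. For sufficiency we join the inputs of Theorem 2, separated by waiting periods spent near the origin.

*Waiting periods.* Fix a small $b>0$ and a pulse $H_0$ that maps $X$ into the ball $|m|\le b$. Follow this pulse by $2n$ inputs whose accumulated gain after $s$ steps is

$$\ell_s=\big(1+\min(s,2n-s)\big)^{-2},\qquad0\le s\le2n .$$

The required values of $\phi'(\eta)$ lie in $[1/4,4]$, and $\phi'(0)>4$. So these inputs exist and are bounded independently of $n$.

We have $\sum_s\ell_s<4$. For small $b$, (3) and induction show that after $s$ steps each overlap and each gap has been multiplied by a factor in $[\ell_s/2,2\ell_s]$. Since $\ell_{2n}=1$, the images of a compact set $K\subset\mathcal C$ lie in a compact set $K^*\subset\mathcal C$ that does not depend on $n$. By (4), the partial sums of $\eta^2-P_c$ during the wait equal $-2\sigma^2\log\ell_s$. They are at most $4\sigma^2\log(1+s)$ and end at zero.

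*Blocks.* Let $K_i$ be the set of states in $\mathcal C$ with all gaps at least $1/(ip)$. Suppose that $i-1$ blocks have been chosen, and let $K$ be the image of $K_i$ under them. Block $i$ consists of

1. the pulse $H_0$,
2. a wait of length $2n_i$,
3. enough of the input of Theorem 2 to bring $K^*$ within $1/i$ of $m_*e_1$.

Let $t_i$ be the time at which block $i$ ends. Every state of $\mathcal C$ lies in $K_i$ for all large $i$, so $m_{t_i}\to m_*e_1$.

*Power.* Let $E_i$ be the sum of $|\eta^2-P_c|$ over parts 1 and 3 of block $i$. It does not depend on $n_i$, so we may choose $n_i\ge i(E_1+\dots+E_i)$. For $t$ between the ends of waits $i$ and $i+1$, we have $t\ge n_i$ and

$$t\,|P_t-P_c|\le E_1+\dots+E_i+|H_0^2-P_c|+4\sigma^2\log(1+t).$$

Hence $P_t\to P_c$. ∎

## 5. Conclusion

For $\sigma\le0.1$, a common input of power below $P_c$ leaves the three-pattern mixture attracting, and one of power above $P_c$ erases weak overlaps. Periodic inputs always leave a trap. In the autoassociative model at sufficiently low noise, the remaining possibility is realized. An aperiodic input of power $P_c$ brings every generic state to its nearest pattern at the readout times, with no feedback, no bias and no change in the synapses.

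The construction is an existence result for $N\to\infty$. Its pulses are unbounded, and the network passes close to zero overlap between readouts. A finite network would have to be very large to follow it.

Three questions remain open. We do not know the largest noise for which the conclusion of Theorem 1(c) holds. We do not know whether Theorem 2 holds at all noise levels that allow retrieval, or even at $\sigma=0.1$. Nor do we know whether a bounded input can give convergence at all times rather than along readout times.

## References

1. D. J. Amit, H. Gutfreund and H. Sompolinsky: Phys. Rev. A **32** (1985) 1007.
2. V. Gayrard: *Mixed memories in Hopfield networks*, arXiv:2504.04879.
3. J. J. Hopfield, D. I. Feinstein and R. G. Palmer: Nature **304** (1983) 158.
4. A. Fachechi, E. Agliari and A. Barra: *Dreaming neural networks: forgetting spurious memories and reinforcing pure ones*, arXiv:1810.12217.
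5. Y. Roudi and A. Treves: *Disappearance of spurious states in analog associative memories*, arXiv:cond-mat/0302029.
6. E. Agliari, A. Alessandrelli, A. Barra, M. S. Centonze and F. Ricci-Tersenghi: *Networks of neural networks: more is different*, arXiv:2501.16789.
7. D. Horn and M. Usher: Phys. Rev. A **40** (1989) 1036.
8. S. Betteti, G. Baggio, F. Bullo and S. Zampieri: *Input-driven dynamics for robust memory retrieval in Hopfield networks*, arXiv:2411.05849.
9. T. Aoyagi and T. Aoki: Neurocomputing **58–60** (2004) 259.
10. M. Kawamura and M. Okada: *Stochastic transitions of attractors in associative memory models with correlated noise*, arXiv:cond-mat/0607557.
11. K. Katahira, M. Kawamura, K. Okanoya and M. Okada: *Retrieval of branching sequences in an associative memory model with common external input and bias input*, arXiv:cond-mat/0702427.
12. J. C. Willems: Arch. Rational Mech. Anal. **45** (1972) 321.
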